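# Nonnegative Submodular Cliques of Size k Are Graph Cuts up to a Tight Factor Θ(k)

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order binary MRF with submodular cliques can be minimized by sum-of-submodular flow, or its cliques can be reduced to an ordinary graph using auxiliary variables. An exact reduction does not always exist. We determine, up to a constant, how much a reduction must lose in the worst case. Given a value oracle for a nonnegative submodular function of $k$ variables that vanishes on the two constant labelings, we construct in polynomial time a graph of size $O(k^2)$ that approximates it on every labeling within a factor $2(k-1)$. Without the vanishing condition the factor is $2(k+1)$. The best possible factor without auxiliary variables is $k^2/4$. Conversely, we give a function for which every graph, of any size, loses a factor $\lfloor k/2\rfloor/4$. Our construction also approximates nonnegative, non-monotone submodular functions everywhere within a logarithmic factor of the best that polynomially many queries allow. As an application, an integer sum-of-submodular energy in normal form, with cliques of size at most $k$ and minimum $H^*$, can be minimized exactly with $O(k\log(2+kH^*))$ ordinary max-flows.

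## 1. Higher-order cliques and graph cuts

Move-making algorithms for higher-order MRFs spend most of their time on binary subproblems. Reduction methods [4, 9] turn each clique into pairwise terms and call max-flow. The SoSPD algorithm of Fix, Wang and Zabih [5] instead keeps the cliques and uses sum-of-submodular (SoS) flow [11]. Each of its iterations minimizes an energy

$$H(S)=\sum_{C\in\mathcal C} f_C(S\cap C)+\sum_{i\in S}c_{i,t}+\sum_{i\notin S}c_{s,i}, \tag{1}$$

where $c\ge 0$ and each $f_C$ is **normalized**: it is submodular and nonnegative, and $f_C(\emptyset)=f_C(C)=0$. We call (1) the *normal form*.

We ask how much more such cliques can express than graphs can. A function $g$ on subsets of $C$ is **graph-representable** if

$$g(S)=\min_{Y\subseteq A}Q(S\cup Y),$$

where $A$ is any finite set of auxiliary variables and $Q$ is a sum of submodular terms in at most two variables each. The **distortion** of $f$ is the infimum of all $\rho$ such that some graph-representable $g$ satisfies

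$$f(S)\le g(S)\le\rho f(S)\qquad\forall S\subseteq C. \tag{2}$$

Let $\gamma(k)$ be the supremum of the distortion over normalized functions with $|C|=k$.

This quantity is also related to the open question in [5] about the best upper bound for a clique. Suppose that upper bounds are compared by their worst ratio to a nonnegative clique function that vanishes on constant labelings. Then $\gamma(k)$ is the worst-case price of asking for a graph-representable upper bound rather than a submodular one. We do not address how to choose a submodular upper bound for a non-submodular clique.

### 1.1. Summary of our results

We prove that for every $k\ge4$,

$$\tfrac14\lfloor k/2\rfloor\ \le\ \gamma(k)\ \le\ 2(k-1).$$

The upper bound comes from a structural fact. For every normalized $f$ there are weights $z(u,v)\ge0$ on the ordered pairs of $C$ such that

$$\tfrac12\,\mu(S)\le f(S)\le (k-1)\,\mu(S)\qquad\forall S\subseteq C, \tag{3}$$

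where $\mu(S)$ is the maximum weight of a *matching* from $S$ to $C\setminus S$. The weights are the minimum-norm base of a polymatroid derived from $f$. They can be computed in polynomial time from a value oracle, and they determine a graph with $O(k^2)$ nodes and arcs.

The lower bound uses the ranks of the submatrices of one fixed matrix. It holds for any number of auxiliary variables. Combined with the upper bound, it shows that SoS flow itself loses a factor $\Omega(k/r)$ on some clique of size $k$ if it must simulate that clique by cliques of size $r$.

Section 2 reviews related work. Section 3 gives the reduction and proves (3), Section 4 proves the lower bounds, and Section 5 applies the reduction to the minimization of (1).

## 2. Related Work

### 2.1. Reductions to graph cuts

Submodular functions of at most three variables are graph-representable [2, 12], as are the cardinality-based submodular splitting functions of [18]. Živný, Cohen and Jeavons [19] showed that some submodular functions of four variables are not. Ramalingam et al. [13] search for a nearby graph-representable function by linear programming. The general reductions of [4, 9] are exact, but may produce non-submodular pairwise terms. We know of no published lower bound on distortion that grows with $k$ when auxiliary variables are allowed.

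### 2.2. Approximating submodular functions

The closest work is by Devanur, Dughmi, Schwartz, Sharma and Singh [3]. They approximate a normalized function within $k^2/4$ by the cut function of a directed graph on $C$, and prove that this is optimal for such graphs. Our bounds show that auxiliary variables improve the worst case by a factor $\Theta(k)$. Axiotis et al. [1] iterate an approximation of this kind to minimize decomposable submodular functions, with a number of max-flow computations that grows as $k^2$ times logarithmic factors.

Goemans, Harvey, Iwata and Mirrokni [7] asked how well a submodular function can be approximated on all sets after polynomially many queries. For monotone functions they achieve $O(\sqrt k\log k)$, which is nearly optimal [7, 17]. For a normalized function one can apply their algorithm to each of the $k$ monotone functions $F(u,\cdot)$ defined in Section 3 and add the results. This gives $O(k^{3/2}\log k)$, the best factor we can extract from earlier work. We obtain $O(k)$.

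### 2.3. SoS flow and base polytopes

We write $z(E)=\sum_{e\in E}z(e)$, and use three known facts.

**(A) Normal form** [11]. Any sum of submodular terms equals its minimum value plus an energy in normal form on the same cliques. This energy is the residual of a maximum SoS flow. When all cliques have size at most two, it is the cut function of an ordinary $s$–$t$ network.

**(B) Minimum-norm bases** [6, 15]. Let $G$ be monotone and submodular on a set $\mathcal P$, with $G(\emptyset)=0$. A *base* of $G$ is a vector $z$ with $z(E)\le G(E)$ for all $E$ and $z(\mathcal P)=G(\mathcal P)$. Bases are nonnegative, and every base of $G_1+G_2$ is a base of $G_1$ plus a base of $G_2$. The base of minimum Euclidean norm satisfies $z(E)=G(E)$ for every level set $E=\{e:z(e)\le\theta\}$. It can be computed by polynomially many submodular minimizations, and hence in polynomial time from a value oracle.

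**(C) Matching duality** [15]. For disjoint $S,T$ and $z\ge0$, the maximum weight of a matching from $S$ to $T$ equals

$$\min\Big\{\sum_{i\in S\cup T}\pi_i\ :\ \pi\ge0,\ \ \pi_u+\pi_v\ge z(u,v)\ \ \forall u\in S,\,v\in T\Big\}. \tag{4}$$

## 3. The Matching Reduction

Fix a normalized $f$ on $C$, with $|C|=k\ge2$. We work with the cost of separating one set from another.

**Definition 1.** *For disjoint $S,T\subseteq C$, let $F(S,T)=\min\{f(X):S\subseteq X\subseteq C\setminus T\}$.*

Each value of $F$ is one submodular minimization. We drop the braces around singletons. The values $F(u,v)$ are the arc weights used in [3].

**Proposition 2.** *$F$ is nonnegative and nondecreasing in each argument. It satisfies $F(\emptyset,T)=F(S,\emptyset)=0$, $F(S,C\setminus S)=f(S)$, and*

$$F(S,T)+F(S',T')\ge F(S\cup S',T\cap T')+F(S\cap S',T\cup T'). \tag{5}$$

*Proof.* The first claims follow from the definition and from $f$ being normalized. For (5), let $X$ and $X'$ attain the two minima on the left. Then $X\cup X'$ and $X\cap X'$ are feasible for the two minima on the right, and we apply submodularity. □

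Taking $S=S'$ or $T=T'$ in (5) shows that $F$ is submodular, and hence subadditive, in each argument separately. Taking $S'=\{u\}$ gives

$$F(S,T)-F(S,T')\ge F(u,T)-F(u,T')\qquad\text{for }u\in S,\ T'\subseteq T. \tag{6}$$

We picture the ordered pairs $(u,v)$ as the entries of a matrix with row $u$ and column $v$. Replacing $f(S)$ by $f(C\setminus S)$ exchanges the two arguments of $F$. Every statement about rows therefore has a version for columns with the same proof.

Our method is summarized in Algorithm 1. COMPUTE-LEVELS (Section 3.1) spreads the cost of every row and column over its entries as evenly as possible. BUILD-NETWORK (Section 3.2) constructs a graph in which a row or a column can be cut at any level. Section 3.3 shows that a heavy matching forces $f$ to be large, which yields the approximation bound in Section 3.4.

---

**Algorithm 1** The matching reduction.

> **Input:** a value oracle for a normalized function $f$.
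> $z\leftarrow$ COMPUTE-LEVELS$(f)$
> $N\leftarrow$ BUILD-NETWORK$(f,z)$
> **return** $N$

---

### 3.1. Compute-Levels

Let $\mathcal P$ be the set of ordered pairs of distinct elements of $C$. For $E\subseteq\mathcal P$ define

$$G_{\rm row}(E)=\sum_u F\big(u,\{v:(u,v)\in E\}\big),\qquad G_{\rm col}(E)=\sum_v F\big(\{u:(u,v)\in E\},v\big).$$

Both functions are monotone and submodular, and vanish on $\emptyset$. COMPUTE-LEVELS returns the minimum-norm base $z$ of $G_{\rm row}+G_{\rm col}$. We call $z(u,v)$ the *level* of the pair $(u,v)$.

For real $\theta$, let $L_u(\theta)=\{v\ne u:z(u,v)\le\theta\}$, and define the row and column costs

$$R_u(\theta)=F\big(u,L_u(\theta)\big),\qquad K_v(\theta)=F\big(\{u\ne v:z(u,v)\le\theta\},v\big).$$

**Lemma 3.** *We can write $z=p+q$ with $p,q\ge0$, so that for all $u$, $\theta$ and $T\subseteq C\setminus\{u\}$,*

$$R_u(\theta)=\sum_{v\in L_u(\theta)}p(u,v), \tag{7}$$

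$$F(u,T)-F\big(u,T\cap L_u(\theta)\big)\ \ge \sum_{v\in T\setminus L_u(\theta)}p(u,v). \tag{8}$$

*The same statements hold for columns, with $q$ in place of $p$.*

*Proof.* By (B), $z=p+q$ for bases $p$ of $G_{\rm row}$ and $q$ of $G_{\rm col}$. Write $p(u,T)=\sum_{v\in T}p(u,v)$. The base inequalities give $p(u,T)\le F(u,T)$ for every $T$, and likewise for $q$.

Apply these inequalities to all rows and columns of the level set $\{e:z(e)\le\theta\}$. By (B) their sum holds with equality, so each of them does. This proves (7).

For (8), let $L=L_u(\theta)$. By submodularity and (7),

$$F(u,T)-F(u,T\cap L)\ge F(u,T\cup L)-F(u,L)\ge p(u,T\cup L)-p(u,L)=p(u,T\setminus L).\qquad\square$$

The vectors $p$ and $q$ are used only in the analysis. Since $p,q\le z$, we have $R_u(0)=K_v(0)=0$.

### 3.2. Build-Network

The network $N$ has the nodes of $C$ and the following auxiliary nodes and arcs.

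- For each row $u$, let $\theta_1>\dots>\theta_m$ be its distinct positive levels. Add the path $u\to a_{u,\theta_1}\to\dots\to a_{u,\theta_m}$. The arc entering $a_{u,\theta}$ has label $\theta$ and capacity $R_u(\theta)$.
- For each column $v$, let $\theta_1>\dots>\theta_m$ be its distinct positive levels. Add the path $b_{v,\theta_m}\to\dots\to b_{v,\theta_1}\to v$. The arc leaving $b_{v,\theta}$ has label $\theta$ and capacity $K_v(\theta)$.
- For each pair with $\theta=z(u,v)>0$, add an arc $a_{u,\theta}\to b_{v,\theta}$ of infinite capacity. Any number larger than the sum of the finite capacities will do.

There are at most $2k(k-1)$ auxiliary nodes and $3k(k-1)$ arcs. Let $g(S)$ be the capacity of a minimum cut separating $S$ from $C\setminus S$ in $N$. This function is graph-representable.

**Lemma 4.** *Let $T=C\setminus S$. Then $g(S)$ is the minimum of*

$$\sum_{u\in S}R_u(r_u)+\sum_{v\in T}K_v(c_v) \tag{9}$$

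*over all thresholds $r_u,c_v\ge0$ such that $\max(r_u,c_v)\ge z(u,v)$ for all $u\in S$, $v\in T$.*

*Proof.* A minimum cut is a cheapest set of arcs that meets every path from $S$ to $T$. Every such path contains a subpath from some $u\in S$ to some $v\in T$ whose interior nodes are auxiliary. This subpath exists exactly when $z(u,v)>0$, and is then unique. Its finite arcs are those of row $u$ and of column $v$ with label at least $z(u,v)$.

Given a minimum cut, let $r_u$ be the largest label that it cuts in row $u$, or $0$ if there is none, and define $c_v$ in the same way. These thresholds are feasible, and (9) is at most the capacity of the cut.

Conversely, given feasible thresholds, cut in each row $u\in S$ the arc with the largest label not exceeding $r_u$, if there is one. Its capacity is $R_u(r_u)$. Do the same in each column $v\in T$. These arcs meet every path from $S$ to $T$. □

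The next lemma depends on rows and columns sharing the same levels.

**Lemma 5.** *$f(S)\le g(S)$ for all $S$.*

*Proof.* We show by induction on $|S|+|T|$ that (9) is at least $F(S,T)$, for any disjoint $S,T$ and any feasible thresholds. If either set is empty, then $F(S,T)=0$.

Otherwise consider the largest of all the thresholds. By symmetry, assume that it is $r_u$. Feasibility gives $z(u,v)\le r_u$ for every $v\in T$, so $T\subseteq L_u(r_u)$. Hence

$$F(S,T)\le F(u,T)+F(S\setminus\{u\},T)\le R_u(r_u)+F(S\setminus\{u\},T).$$

The remaining thresholds are feasible for $S\setminus\{u\}$ and $T$, so the induction applies. □

Recall that $\mu(S)$ is the maximum $z$-weight of a matching from $S$ to $C\setminus S$.

**Lemma 6.** *$g(S)\le(k-1)\,\mu(S)$ for all $S$.*

*Proof.* Let $\pi$ be optimal in (4), with $T=C\setminus S$. Draw $\lambda$ uniformly from $(0,1)$, and set $r_u=\pi_u/\lambda$ and $c_v=\pi_v/(1-\lambda)$. These thresholds are feasible, because

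$$\max(r_u,c_v)\ge\lambda r_u+(1-\lambda)c_v=\pi_u+\pi_v\ge z(u,v).$$

By (7) and $0\le p\le z$,

$$\mathbb E\,R_u(r_u)=\sum_{v:\,z(u,v)>0}p(u,v)\,\Pr\Big[\lambda\le\frac{\pi_u}{z(u,v)}\Big]\le(k-1)\pi_u.$$

In the same way $\mathbb E\,K_v(c_v)\le(k-1)\pi_v$. The expectation of (9) is therefore at most $(k-1)\mu(S)$. □

### 3.3. Heavy matchings force a large cost

It remains to prove $\mu\le2f$. Inequalities (6) and (8) let us remove from $T$ all columns above some level in a chosen row, and collect their $p$-values in that row. The next lemma combines such steps over many rows. Its proof is a deterministic form of the rounding scheme of Kleinberg and Tardos [10], with rows playing the role of labels.

**Lemma 7.** *Let $S\ne\emptyset$. For $u\in S$ and $v\notin S$, let $y(u,v)=\psi_u(z(u,v))$, where each $\psi_u$ is positive and strictly increasing. Define*

$$\varphi(v)=\frac{\sum_{u\in S}p(u,v)\,y(u,v)}{\sum_{u\in S}y(u,v)}.$$

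*Then $\varphi(T)\le F(S,T)$ for every $T\subseteq C\setminus S$.*

*Proof.* We use induction on $|T|$, the empty case being trivial. For $u\in S$ and $\tau\ge0$, let $D(u,\tau)=\{v\in T:y(u,v)>\tau\}$. By the definition of $\varphi$,

$$\sum_{u\in S}\int_0^\infty\sum_{v\in D(u,\tau)}\big(p(u,v)-\varphi(v)\big)\,d\tau=\sum_{v\in T}\sum_{u\in S}y(u,v)\big(p(u,v)-\varphi(v)\big)=0.$$

The integrand is zero when $D(u,\tau)$ is empty, and $D(u,\tau)$ is nonempty for all small $\tau$. Hence there is a nonempty $D=D(u,\tau)$ with $p(u,D)\ge\varphi(D)$.

Since $\psi_u$ is increasing, $D=T\setminus L_u(\theta)$ for some real $\theta$. By (6) and then (8),

$$F(S,T)-F(S,T\setminus D)\ge F(u,T)-F(u,T\setminus D)\ge p(u,D)\ge\varphi(D).$$

By induction $F(S,T\setminus D)\ge\varphi(T\setminus D)$. Adding the two inequalities completes the proof. □

We need a single fractional matching to which both this lemma and its column version apply. Matrix scaling [16] provides one, because multiplying a row by a constant does not change the order of its entries.

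**Lemma 8.** *$\mu(S)\le2f(S)$ for all $S$.*

*Proof.* Let $T=C\setminus S$. We may assume that $S$ and $T$ are nonempty. Below, $u$ ranges over $S$ and $v$ over $T$. Fix $\varepsilon>0$, and minimize

$$\Psi(\pi)=\sum_{i\in C}\pi_i+\varepsilon\sum_{u,v}w(u,v),\qquad\text{where}\quad w(u,v)=\exp\frac{z(u,v)-\pi_u-\pi_v}{\varepsilon},$$

over $\pi\ge0$. The minimum is attained, since $\Psi$ is continuous and $\Psi(\pi)\ge\sum_i\pi_i$.

At a minimizer, the first-order conditions say that every row sum and every column sum of $w$ is at most $1$, with equality whenever the corresponding $\pi_i$ is positive. In particular $w\le1$, so $\pi$ is feasible in (4). Therefore

$$\mu(S)\le\sum_i\pi_i=\sum_{u,v}w(u,v)(\pi_u+\pi_v)=\sum_{u,v}w(u,v)\,z(u,v)+\varepsilon\sum_{u,v}w(u,v)\ln\frac1{w(u,v)}. \tag{10}$$

The last term is at most $\varepsilon k^2$.

Now let $y(u,v)=\exp((z(u,v)-\pi_u)/\varepsilon)$. Within each column, $w$ is a constant multiple of $y$ and has sum at most $1$. Hence

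$$w(u,v)\le \frac{y(u,v)}{\sum_{u'\in S}y(u',v)},$$

and Lemma 7 gives $\sum_{u,v}w(u,v)p(u,v)\le F(S,T)=f(S)$.

The row sums of $w$ are also at most $1$. So the column version of Lemma 7, with $y(u,v)=\exp((z(u,v)-\pi_v)/\varepsilon)$, gives $\sum_{u,v}w(u,v)q(u,v)\le f(S)$.

Since $z=p+q$, inequality (10) yields $\mu(S)\le2f(S)+\varepsilon k^2$. Let $\varepsilon\to0$. □

### 3.4. Approximation bound

**Theorem 9.** *Given a value oracle for a normalized function $f$ of $k\ge2$ variables, Algorithm 1 runs in polynomial time. It returns a network with at most $2k(k-1)$ auxiliary nodes and $3k(k-1)$ arcs, whose minimum-cut function $g$ satisfies*

$$f(S)\le g(S)\le(k-1)\,\mu(S)\le2(k-1)\,f(S)\qquad\forall S\subseteq C.$$

*Every finite capacity in the network is a value of $f$.*

*Proof.* The inequalities are Lemmas 5, 6 and 8. One evaluation of $G_{\rm row}+G_{\rm col}$ takes $2k$ submodular minimizations, so $z$ is found in polynomial time by (B). Each finite capacity is a value of $F$. It therefore takes one further minimization, and is a value of $f$. □

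**Corollary 10.** *Every nonnegative submodular function of $k$ variables has distortion at most $2(k+1)$. A network of size $O(k^2)$ achieving this can be found in polynomial time from a value oracle.*

*Proof.* Add two elements $s,t$. Let $f'(X)=f(X\cap C)$, except that $f'$ is $0$ on $\emptyset$ and on $C\cup\{s,t\}$. Neither of these two sets belongs to an incomparable pair, so lowering their values preserves submodularity. Thus $f'$ is normalized, and $f'(S\cup\{s\})=f(S)$. Apply Theorem 9 to $f'$, and use $s$ and $t$ as the source and sink. □

## 4. Lower Bounds

### 4.1. Reductions of any size

Let $C=U\cup W$, where $U=\{u_1,\dots,u_n\}$, $W=\{w_1,\dots,w_n\}$ and $n\ge2$. For $Z\subseteq\{1,\dots,n\}$ and $1\le i\le n$, define

$$A_Z=\{u_j,w_j:j\in Z\},\qquad B_i=\{u_i\}\cup(W\setminus\{w_i\}).$$

We first give an inequality that all graphs obey.

**Lemma 11.** *If $g$ is normalized and graph-representable, then for uniformly random $Z$,*

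$$g(U)\le4\,\mathbb E\,g(A_Z)+\sum_{i=1}^n g(B_i). \tag{11}$$

*Proof.* The function $Q$ representing $g$ has minimum $0$. By (A), $g(S)$ is therefore the minimum cut between $S\cup\{s\}$ and $(C\setminus S)\cup\{t\}$ in some network with nonnegative capacities.

Take a maximum flow from $U\cup\{s\}$ to $W\cup\{t\}$, which has value $g(U)$, and decompose it into paths. For every $S$, the paths that start in $S\cup\{s\}$ and end in $(C\setminus S)\cup\{t\}$ carry at most $g(S)$ in total.

Taking $S=\emptyset$ and $S=C$ shows that no flow starts at $s$ or ends at $t$. Let $m_{ij}$ be the flow on the paths from $u_i$ to $w_j$. Taking $S=B_i$ gives $m_{ii}\le g(B_i)$. Taking $S=A_Z$ gives $\sum_{i\in Z,\,j\notin Z}m_{ij}\le g(A_Z)$, and averaging over $Z$ gives $\sum_{i\ne j}m_{ij}\le4\,\mathbb E\,g(A_Z)$. Since $g(U)=\sum_{i,j}m_{ij}$, the lemma follows. □

To violate (11), we use the rank of a submatrix, as in Razborov's rank measure [14]. The example is in the spirit of the linear gap between network coding and routing in directed graphs [8].

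**Theorem 12.** *For every $k\ge4$, some integer-valued normalized function of $k$ variables has distortion at least $\lfloor k/2\rfloor/4$. Hence $\gamma(k)=\Theta(k)$.*

*Proof.* First let $k=2n$. Let $M$ be the real $n\times n$ matrix with zeros on the diagonal and ones elsewhere. Index its rows by $U$ and its columns by $W$, and put

$$f(S)=\operatorname{rank}M[S\cap U,\ W\setminus S].$$

Associate with $u_i$ the $i$th row of $M$, and with $w_j$ the $j$th unit vector. The vectors associated with $S$ span a space of dimension $f(S)+|S\cap W|$. So $f$ is a matroid rank function minus a modular function, and is submodular. It is nonnegative and vanishes on $\emptyset$ and $C$, so it is normalized.

The eigenvalues of $M$ are $n-1$ and $-1$, so $f(U)=n$. The set $A_Z$ selects an all-ones submatrix, so $f(A_Z)\le1$. The set $B_i$ selects one diagonal entry, so $f(B_i)=0$.

Any graph-representable $g$ satisfying (2) is normalized. Lemma 11 then gives $n\le g(U)\le4\rho$.

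For odd $k$, add a variable on which $f$ does not depend. Fixing that variable to $0$ in $g$ reduces to the even case. □

The zeros of $f$ are not essential. If we add $1/n$ to $f$ on every non-constant labeling, we get a weakly associative clique in the sense of [5]. For it, (11) gives $n\le4\rho(1+1/n)+\rho$, so its distortion is still at least $n/7$.

Smaller higher-order cliques give only limited help.

**Corollary 13.** *Let $f$ be the function of Theorem 12, and let $r\ge2$. Let $h$ be obtained by minimizing, over any auxiliary variables, a sum of submodular terms in at most $r$ variables each. If $f\le h\le\rho f$, then $\rho\ge\lfloor k/2\rfloor/(8(r-1))$.*

*Proof.* The sum has minimum $0$, so by (A) it can be put in normal form. Replace each of its cliques by the network of Theorem 9. This gives a graph-representable $g$ with $h\le g\le2(r-1)h$. Now apply Theorem 12. □

### 4.2. Algorithms with few queries

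An algorithm need not output a graph. Even so, polynomially many queries cannot improve on Theorem 9 by more than a logarithmic factor. The proof is the planted-set argument of [7, 17]. As we recall it, a bound of this order for non-monotone functions is already noted in [7], and we claim no novelty for it.

**Proposition 14.** *Suppose that a randomized algorithm makes at most $m\ge2$ value queries to a normalized $f$. Suppose that for every such $f$, with probability at least $2/3$, it outputs some function $g$ satisfying (2). Then $\rho=\Omega(k/\log m)$.*

*Proof.* It suffices to treat $k=2n$ with $n$ large. Write $I=S\cap U$ and $J=W\setminus S$, and let $r=\lceil9\ln(10m)\rceil$. Let $X$ contain each element of $C$ independently with probability $1/3$. Define

$$f_0(S)=\min(|I|,|J|),\qquad f_X(S)=\min\big(|I|,\ r+|(I\cup J)\setminus X|,\ |J|\big).$$

The three expressions in $f_X$ are modular in $S$, and each one minus any later one is nondecreasing in $S$. The minimum of two submodular functions with a monotone difference is submodular [15]. Applying this fact once for $f_0$ and twice for $f_X$ shows that both are normalized.

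Fix $S$ and let $\ell=|I|+|J|$. The two functions differ at $S$ only if $\ell>2r$ and $|(I\cup J)\setminus X|<\ell/2$. By Hoeffding's inequality, this has probability at most $e^{-r/9}\le1/(10m)$. So with probability at least $0.9$, the runs on $f_0$ and $f_X$ with the same random bits coincide.

Let $S^*$ be the set with $I=X\cap U$ and $J=X\cap W$. Then $f_X(S^*)\le r$, while $f_0(S^*)\ge n/4$ with probability at least $0.9$. With positive probability both of these events hold and both runs succeed. Their common output satisfies $n/4\le g(S^*)\le\rho r$. □

## 5. Sum-of-submodular minimization by max-flow

Theorem 9 shows that one graph cut minimizes (1) within a factor $2(k-1)$. Residual clique functions are again normalized, so we can repeat the reduction, following the scheme of [1]. The number of rounds is then linear in $k$ rather than quadratic, up to logarithmic factors. The price is more work inside each clique.

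**Theorem 15.** *Let $H$ be in normal form, with integer-valued terms given by value oracles, cliques of size at most $k$ (where $k\ge2$), and minimum $H^*$. Put $\rho=2(k-1)$. An exact minimizer of $H$ can be found with at most $2+\rho\ln(1+\rho H^*)$ max-flow computations and polynomial additional work. Each network has $O(k^2)$ nodes and arcs per clique, in addition to the variables and their source and sink arcs.*

*Proof.* We maintain an energy $H_j$ in normal form that differs from $H$ by a constant, starting with $H_0=H$. Let $H_j^*$ be its minimum.

In round $j$, replace each clique of $H_j$ by its network from Theorem 9, with capacities divided by $\rho$. Keep the source and sink arcs. The minimum-cut function $h$ of the combined network satisfies $H_j/\rho\le h\le H_j$. Compute a maximum flow, of value $\nu$, and let $S_j$ be the set of variables on the source side of a minimum cut. Then

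$$H_j^*/\rho\le\nu\le H_j^*,\qquad H_j(S_j)\le\rho\nu\le\rho H_j^*. \tag{12}$$

Let $\phi_C(i)$ be the net flow from variable $i$ into the network of clique $C$. Flow conservation gives $\phi_C(C)=0$. For $S\subseteq C$, the sum $\phi_C(S)$ is the net flow across any cut of that network separating $S$ from $C\setminus S$. Hence $\phi_C(S)\le f_C(S)$, and $f_C-\phi_C$ is normalized.

Form $H_{j+1}$ by replacing each $f_C$ with $f_C-\phi_C$, and subtracting the flow on each source and sink arc from its capacity. Conservation at the variables gives $H_{j+1}=H_j-\nu$. By (12), $H_{j+1}^*\le(1-1/\rho)H_j^*$.

Stop as soon as $H_j(S_j)<1$. By (12), this happens at the latest when $j>\rho\ln(1+\rho H^*)$. At that point $H(S_j)-H^*=H_j(S_j)-H_j^*<1$, so $S_j$ is optimal by integrality.

Finally we bound the size of the numbers. The finite capacities are values of the current terms, divided at most by $\rho$. We can therefore choose the flow in round $j$ to consist of multiples of $\rho^{-(j+1)}$. Also $-\phi_C(S)=\phi_C(C\setminus S)\le f_C(C\setminus S)$, so the largest value of a clique at most doubles in each round. All numbers thus have polynomial length. □

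Our results are worst-case bounds, and we have not evaluated the reduction experimentally. We leave open the leading constant in $\gamma(k)$, and whether the factor $\Omega(k/r)$ in Corollary 13 can be attained.

## References

[1] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021.

[2] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12, 1985.

[3] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. *arXiv*, 1304.4948, 2013.

[4] A. Fix, A. Gruber, E. Boros, and R. Zabih. A graph cut algorithm for higher-order Markov Random Fields. In *ICCV*, 2011.

[5] A. Fix, C. Wang, and R. Zabih. A primal-dual algorithm for higher-order multilabel Markov Random Fields. In *CVPR*, 2014.

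[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[7] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[8] N. J. A. Harvey, R. D. Kleinberg, and A. Rasala Lehman. Comparing network coding with multicommodity flow for the k-pairs communication problem. Technical report, MIT, 2004.

[9] H. Ishikawa. Transformation of general binary MRF minimization to the first order case. *TPAMI*, 33(6), 2011.

[10] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov Random Fields. *J. ACM*, 49(5), 2002.

[11] V. Kolmogorov. Minimizing a sum of submodular functions. *Discrete Applied Mathematics*, 160(15), 2012.

[12] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *TPAMI*, 26(2), 2004.

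[13] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. *arXiv*, 1109.2304, 2011.

[14] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1), 1990.

[15] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2), 1964.

[17] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Computing*, 40(6), 2011.

[18] N. Veldt, A. R. Benson, and J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review*, 64(3), 2022.

[19] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15), 2009.
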